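# A tangent-line proof of stretch-exponential Wigner–Weisskopf decay in the "multifractal" Rosenzweig–Porter model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Khaymovich and Kravtsov found that, in the Wigner–Weisskopf approximation, the averaged return probability of a Rosenzweig–Porter matrix with large-deviation hopping decays as $\exp[-(E_0t)^\kappa]$. We prove this law using one tangent line and one change of variables. The proof applies to a concave, locally smooth large-deviation function whenever $0<\kappa<1$. It covers their ergodic and non-ergodic scalings of the level spacing and their entire time window, and it gives the prefactor of $E_0$ and an error bound. Separately, we show that the approximation cannot be dropped from the statement. In a part of the non-ergodic phase, the large-size limit of the exact return probability, averaged over time intervals of length $1/E_0$, decays with a stretch exponent of at least $(1+\kappa)/2$.**

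## 1 Introduction

Random matrices with a preferred basis are among the simplest models of quantum states that are neither ergodic nor localized. The basic example is the Rosenzweig–Porter (RP) ensemble [1]. With Gaussian hopping it has a phase of fractal eigenstates [2], in which the return probability decays exponentially [3].

The effective hopping in many-body problems is broadly distributed, which led to the Lévy [4,5] and log-normal [6] RP models. For the first of these, Monthus [4] obtained a stretch-exponential typical decay in the Wigner–Weisskopf (WW) approximation. Biroli and Tarzia [5] recovered its energy scale from extreme-value statistics. Khaymovich and Kravtsov [7] then averaged the WW return probability over a general large-deviation distribution. The resulting stretch-exponential law is their main result. Later work includes a graphical calculus for the scaling exponents of such models [8] and a resonance picture of stretched relaxation in many-body systems [9].

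The derivation in Ref. [7] truncates an integral, expands its integrand, and estimates the pieces at saddle points and end points. It then distinguishes three time regimes and linearizes the large-deviation function in the middle one.

We keep two ideas from Ref. [7]: the factorization over independent couplings and the point of linearization. The simplification is to draw the tangent line *first* and use it as an inequality. The hopping distribution then becomes an exact power law times a weight between $0$ and $1$, and the other steps are no longer needed. What remains is the scaling integral familiar from Förster's theory of energy transfer [10].

### 1.1 The model

Let $H$ be an $N\times N$ Hermitian matrix with independent entries on and above the diagonal, and put $L=\ln N\ge1$. The on-site energies $\varepsilon_n=H_{nn}$ are uniform on $[-W/2,W/2]$. The squared hopping amplitudes $V=|H_{nm}|^2$ have the law

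$$
V=N^{-g},\qquad g\ \text{has density}\ C_N N^{F(g)}. \tag{1}
$$

The function $F$ is independent of $N$ and concave, with maximum $F(g_0)=0$ and $0<\int e^F<\infty$. It may equal $-\infty$ outside an interval. Concavity is relaxed in Appendix A.

The normalization is only logarithmic in $N$. Indeed, $N^F\le e^F$, and concavity gives $LF(g_0+y/L)\ge F(g_0+y)$. Integrating both inequalities,

$$
1\le C_N\int e^{F(g)}dg\le L. \tag{2}
$$

### 1.2 Dynamical phases

The law of Ref. [7] for the WW return probability is

$$
R_{\rm av}(t)\approx\exp[-(E_0t)^\kappa],\qquad 1\lesssim(E_0t)^\kappa\lesssim\ln N, \tag{3}
$$

with $E_0\sim N^{-\tau^*}$ to power-law accuracy. If the mean level spacing scales as $\delta\sim N^{-\Delta}$, the exponents are fixed by

$$
F(2\tau^*)=\tau^*-\Delta,\qquad \beta=F'(2\tau^*),\qquad \kappa=2\beta-1. \tag{4}
$$

The stretch-exponential phase is the region $0<\kappa<1$. It borders on an exponential phase and a frozen-dynamics phase.

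Lunkin and Tikhonov [11] argued, from cavity equations and numerics, that the WW approximation fails at long times in the Lévy model. In our notation their long-time exponent is $\beta$ instead of $\kappa$. We prove the corresponding upper bound for real matrices of the form (1) with random signs, when $\Delta=1$ and $0<\tau^*<\kappa/4$.

Section 2 defines $R_{\rm av}$, and Section 3 contains the complete proof of (3). Section 4 treats the neighbouring phases. Section 5 states the result on the exact dynamics. Its longer proof, in Appendix B, is not used elsewhere.

## 2 Wigner–Weisskopf approximation

At time $t$ the WW approximation couples the initial site to the $n_t$ levels within an energy window of width $4\pi/t$. The quantity computed in Ref. [7, Secs. 3–4] is

$$
R_{\rm av}(t)=\Big\langle\exp\Big(-\frac{t^2}{2}\sum_{1\le j\le n_t}V_j\Big)\Big\rangle,\qquad n_t=\frac{4\pi}{t\delta}, \tag{5}
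$$

where the $V_j$ are independent copies of $V$. We take (5) as the definition.

The level spacing is an input to (5). Ref. [7] takes $\Delta=1$ in the non-ergodic phases and $\Delta=1+\tau^*$ in the ergodic ones, where (4) becomes $F(2\tau^*)=-1$. We allow any $\Delta$, and also logarithmic corrections, by assuming only that

$$
\ln(N^\Delta\delta)=O(\ln L).
$$

## 3 Averaging of return probability

For $0<\beta<1$ put

$$
I_\beta=\int_0^\infty(1-e^{-x})\,x^{-1-\beta}dx=\frac{\Gamma(1-\beta)}{\beta}.
$$

**Theorem 1.** *Let $\tau^*,\beta,\kappa$ satisfy (4), with $F$ of class $C^2$ near $2\tau^*$ and $0<\kappa<1$. Define*

$$
E_0=N^{-\tau^*}\left[\frac{4\pi I_\beta}{2^\beta}\,\frac{C_N}{L\,N^\Delta\delta}\right]^{1/\kappa},\qquad \ell=\ln(tN^{-\tau^*}).
$$

*Then, as $N\to\infty$, uniformly for $|\ell|\le\sqrt L$,*

$$
-\ln R_{\rm av}(t)=(E_0t)^\kappa\left[1+O\!\left(\frac{1+\ell^2}{L}\right)\right]. \tag{6}
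$$

*Proof.* **The tangent line.** Put $g_*=2\tau^*$ and let

$$
D(g)=F(g_*)+\beta(g-g_*)-F(g)\ge0
$$

be the gap between $F$ and its tangent. By (1) and (4), the density of $V$ at $v=N^{-g}$ is exactly

$$
A\,v^{-1-\beta}\,w(v),\qquad A=\frac{C_N}{L}N^{-\Delta-\kappa\tau^*},\qquad w(v)=N^{-D(g)}. \tag{7}
$$

For a constant $K$ depending only on $F$ and $g_*$,

$$
0\le1-w(v)\le KL(g-g_*)^2=\frac KL\ln^2(vN^{2\tau^*}). \tag{8}
$$

Near $g_*$ this follows from $1-w\le LD$ and Taylor's theorem. Elsewhere the right-hand side exceeds $1$ once $K$ is large.

**The change of variables.** Let $X$ have the $N$-independent density $(1-e^{-x})x^{-1-\beta}/I_\beta$ on $(0,\infty)$. Substituting $x=av$ gives, for every $a>0$,

$$
\langle1-e^{-aV}\rangle=A\,I_\beta\,a^\beta\,\langle w(X/a)\rangle. \tag{9}
$$

By independence $R_{\rm av}=(1-q)^{\lfloor n_t\rfloor}$, where $q$ is (9) at $a=t^2/2$. Multiplying by $n_t$,

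$$
n_tq=(E_0t)^\kappa\,\langle w(2X/t^2)\rangle. \tag{10}
$$

By (8), the last factor differs from $1$ by at most $\frac KL\langle(\ln 2X-2\ell)^2\rangle$. This is $O((1+\ell^2)/L)$, because $\langle\ln^2X\rangle<\infty$.

Finally, $n_t=N^{-F(g_*)+o(1)}$, and $F(g_*)<0$ because $F'(g_*)\neq0$. By (10), $n_tq\le N^{o(1)}$. Hence $1/n_t$ and $q$ are both $O(N^{-c})$ for some $c>0$, and $-\ln R_{\rm av}=n_tq\,[1+O(N^{-c})]$. ∎

By (2), $\ln(E_0N^{\tau^*})=O(\ln L)$. Thus $\ell=O(\ln L)$ throughout the window (3), and the relative error in (6) is $O((\ln\ln N)^2/\ln N)$ there. This is the law of Ref. [7], with its exponents and on its whole time interval.

The theorem also identifies a logarithmic factor in $E_0$. If $F$ has a nondegenerate quadratic maximum and $\delta\asymp N^{-\Delta}$, then $C_N\asymp\sqrt L$ and $E_0\asymp N^{-\tau^*}(\ln N)^{-1/(2\kappa)}$.

## 4 Exponential and frozen-dynamics phases

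The criteria of Ref. [7] for the other two phases follow from the same product formula. In this section $\delta\asymp N^{-\Delta}$, and $F$ is strictly concave and $C^2$ on $\mathbb R$. We assume that $F'(g_b)=b$ has a solution $g_b$ for $b=\frac12$ and $b=1$. For these $b$, Laplace's method gives

$$
\langle V^b\rangle=N^{F(g_b)-bg_b+o(1)}.
$$

**Proposition 2.** *Put $\Phi(g)=F(g)-g/2+\Delta$ and $\Gamma_{\rm av}=2\pi\langle V\rangle/\delta$.*

*(i) If $\Phi(g_1)>0$, then $-\ln R_{\rm av}(t)=\Gamma_{\rm av}t\,[1+o(1)]$ whenever $\Gamma_{\rm av}t=N^{o(1)}$.*

*(ii) If $\Phi(g_{1/2})<0$, then $R_{\rm av}(t)\to1$ uniformly in $t>0$.*

*(iii) If (4) holds with $0<\beta\le\frac12$, then $1-R_{\rm av}(t)=O(L^{-1/2})$ uniformly for $t\gtrsim N^{\tau^*}$.*

*Proof.* Write $x=t^2V/2$, so that $q=\langle1-e^{-x}\rangle$.

(i) Here $t=N^{\tau+o(1)}$ with $\tau=g_1/2-\Phi(g_1)<g_1/2$. The ratio $n_tq/(\Gamma_{\rm av}t)$ is the mean of $(1-e^{-x})/x$ under the density proportional to $N^{F(g)-g}$. This density concentrates at $g_1$, so $x\to0$ in probability and the ratio tends to $1$. Also $\Delta-\tau>-F(g_1)\ge0$, so $n_t\to\infty$ and $q\to0$.

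(ii) Since $1-e^{-x}\le\sqrt x$,

$$
1-R_{\rm av}\le n_tq\le2\sqrt2\,\pi\,\langle\sqrt V\rangle/\delta=N^{\Phi(g_{1/2})+o(1)}.
$$

(iii) Equation (9) holds for every $0<\beta<1$. With $w\le1$ it gives $n_tq\le O(C_N/L)\,(tN^{-\tau^*})^{2\beta-1}$. Moreover $C_N=O(\sqrt L)$, because $F(g)\ge-C(g-g_0)^2$ near $g_0$. ∎

As an example, take the log-normal model $F(g)=-(g-\gamma)^2/(4p\gamma)$. Then $2\tau^*=\gamma(1-2p\beta)$ and $F(2\tau^*)=-p\gamma\beta^2$. Equation (4) returns the values of Ref. [7]:

$$
\kappa=\frac{2}{\sqrt{p\gamma}}-1\quad(\Delta=1+\tau^*),\qquad
\kappa=\sqrt{\frac{4-(2-p)\gamma}{p\gamma}}\quad(\Delta=1).
$$

For this $F$ and $\ell=a\sqrt L$, the last factor in (10) tends to $e^{-a^2/(p\gamma)}$. The range $\ell=o(\sqrt L)$, in which the error in (6) vanishes, is therefore optimal in general.

## 5 Beyond the Wigner–Weisskopf approximation

One may ask whether (3) also holds for the exact return probability

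$$
P_N(t)=\big\langle|(e^{-iHt})_{11}|^2\big\rangle .
$$

In general it does not.

**Theorem 3.** *Assume the hypotheses of Theorem 1 with $\delta=W/N$, $\Delta=1$ and $0<\tau^*<\kappa/4$. Let $H$ be real symmetric, with symmetrically distributed off-diagonal entries. There are $c,C>0$ such that, for every $s\ge0$,*

$$
\lim_{N\to\infty}\int_s^{s+1}P_N(u/E_0)\,du\le C\exp\big[-c\,s^{(1+\kappa)/2}\big].
$$

Since $(1+\kappa)/2>\kappa$, no bound $P_N(t)\ge\exp[-C'(E_0t)^\kappa]$ can hold throughout the window (3) for all large $N$. The log-normal model with $\gamma=13/5$ and $p=8/13$ satisfies the hypotheses, with $\tau^*=1/10$ and $\kappa=1/2$.

## 6 Conclusions and Discussion

The exponent $\kappa=2\beta-1$ has two sources. The tangent power law contributes $t^{2\beta}$, and the shrinking energy window contributes $t^{-1}$. The curvature of $F$ enters only through the weight $w$, whose effect is small over the whole window (3).

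This proves the stretch-exponential law for the quantity computed in Ref. [7]. Theorem 3 shows that the same general statement about $e^{-iHt}$ would be false. We have not determined the exact dynamics outside the range of that theorem, and we do not address the conjectured mapping to random regular graphs in Ref. [7].

## Appendix A: Two extensions of Theorem 1

In both extensions $\ell=o(\sqrt L)$, and (6) holds with relative error $o(1)$.

**Non-concave $F$.** Keep $F\le0$, $\ln C_N=O(\ln L)$ and the hypotheses at $g_*$. Replace concavity by

$$
F(g)-F(g_*)\le\max\{\alpha(g-g_*),\,(1-\alpha)(g-g_*)\}
$$

for all $g$ and some $0<\alpha<\frac12$. This expresses the dominance of the end point used in Ref. [7].

Equation (10) is still exact. Put $y=\ln2X-2\ell$. For $|y|\le2\sqrt L$, Taylor's theorem gives $|\ln w|\le Ky^2/L$. For larger $|y|$ we have $y=(1+o(1))\ln2X$ uniformly, and

$$
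\ln w\le\max\{(\beta-\alpha)y,\ (\beta-1+\alpha)y\}.
$$

Thus $w(2X/t^2)\to1$ for each $X$. It is bounded by $C(1+X^{\beta-\alpha/2}+X^{\beta-1+\alpha/2})$, which has finite mean. Dominated convergence gives $\langle w\rangle\to1$, and the proof ends as before.

**Smooth energy window.** Let $F$ be concave again. Before the sharp cutoff $n_t$ is introduced, the WW exponent is [4]

$$
t^2\sum_{j=2}^NV_j\,\phi\big(t(\varepsilon_j-\varepsilon_1)\big),\qquad \phi(u)=\frac{\sin^2(u/2)}{(u/2)^2}.
$$

Let $\varepsilon_2,\dots,\varepsilon_N$ be uniform on an interval of length $N\delta$. Fix $\varepsilon_1$ inside it, at distance $\gg1/t$ from both ends. The averaged return probability is $(1-\tilde q)^{N-1}$, where by (9)

$$
N\tilde q=\frac{AI_\beta}{\delta}\,t^\kappa\int_U\phi(u)^\beta\,\Big\langle w\Big(\frac{X}{t^2\phi(u)}\Big)\Big\rangle\,du
$$

and the intervals $U$ exhaust $\mathbb R$. The function $\phi^\beta$ is integrable because $\beta>\frac12$. Dominated convergence gives the same law, with $4\pi/2^\beta$ replaced by $\int\phi^\beta$ in $E_0$.

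## Appendix B: Proof of Theorem 3

The limiting equations (B4) and (B5) below were derived non-rigorously, for the Lévy model, in Ref. [11]. We justify them using the resolvent method for heavy-tailed matrices [12–14] and averaging over a diagonal entry as in Ref. [15]. We then extract the decay bound from them.

Measure energies in units of $\lambda=(AI_\beta/\delta)^{1/\kappa}$, a constant multiple of $E_0$. The diagonal entries now fill an interval of length $B=W/\lambda=N^{\tau^*+o(1)}$. By hypothesis, $B\to\infty$ and $B^4=o(N^\kappa)$. Equations (8) and (9) become

$$
\langle1-e^{-aV}\rangle=\frac BN\,a^\beta\omega_N(a),\qquad0\le\omega_N\le1, \tag{B1}
$$

with $\omega_N\to1$ locally uniformly on $(0,\infty)$.

Fix $\eta>0$ and $|\theta|<\frac12$. Put $z=\theta B+i\eta$ and $G=(H-z)^{-1}$. Let $G'$ be the resolvent with site $1$ removed, and write $h_j=H_{1j}$, $V_j=h_j^2$ and $M_j=\operatorname{Im}G'_{jj}\in(0,1/\eta]$. The Schur complement formula reads

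$$
G_{11}=\frac1{\varepsilon_1-z-\Sigma},\qquad\Sigma=\sum_{j,k\ge2}h_jG'_{jk}h_k.
$$

Put $Y=\eta+\operatorname{Im}\Sigma\ge\eta$. Averaging over $\varepsilon_1$ gives, for $\frac12<b\le1$,

$$
B\langle(\operatorname{Im}G_{11})^b\rangle=\Big\langle Y^{1-b}\!\int_J\frac{dx}{(1+x^2)^b}\Big\rangle,\qquad
B\langle|G_{11}|^2\rangle=\Big\langle\frac1Y\int_J\frac{dx}{1+x^2}\Big\rangle, \tag{B2}
$$

where $J=Y^{-1}([-B/2,B/2]-\theta B-\operatorname{Re}\Sigma)$. Set $c_b=\int_{\mathbb R}(1+x^2)^{-b}dx$. Constants in Steps 1–4 may depend on $\eta$.

**Step 1. Moment bounds.** Let $a_j\ge0$ be independent of $h$, and put $\mu=\frac BN\sum_j\langle a_j^\beta\rangle$. By (B1),

$$
\big\langle1-e^{-u\sum_j a_jV_j}\big\rangle\le\min(1,\mu u^\beta).
$$

Integrating against $u^{-3/2}du$ and using $\beta>\frac12$, we get

$$
\Big\langle\Big(\sum_ja_jV_j\Big)^{1/2}\Big\rangle\le C\mu^{1/(2\beta)}. \tag{B3}
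$$

Let $y_n=\langle\sqrt Y\rangle$ for the matrix of size $n\le N$ with the same entry laws. The average of $\operatorname{Im}\Sigma$ over the signs of the $h_j$ is $\sum_jM_jV_j$. Jensen's inequality, (B3), and (B2) applied to the minor give

$$
y_1=\sqrt\eta,\qquad y_n\le\sqrt\eta+C\,y_{n-1}^{(1-\beta)/\beta}.
$$

The exponent is less than $1$, so the $y_n$ are bounded uniformly in $n$ and $N$. Hence $Y^{1-b}$ is uniformly integrable and $B\langle M_j^b\rangle\le C_b$ for $\frac12<b\le1$.

**Step 2. Reduction to diagonal terms.** Equation (B1) at $a=B^{-2}$ gives $\langle\min(1,V/B^2)\rangle\le2B^{-\kappa}/N$. So all $V_j\le B^2$ with probability tending to $1$, and $\langle V\mathbf 1_{V\le B^2}\rangle\le2B^2/N$.

Replace each $h_j$ by $h_j\mathbf 1_{V_j\le B^2}$. Since the signs are independent and $\sum_{j,k}|G'_{jk}|^2\le N/\eta^2$, the off-diagonal part of $\Sigma$ then has mean square $O(B^4/N)\to0$. Therefore, for the original entries,

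$$
\Sigma-\sum_jV_jG'_{jj}\to0\quad\text{in probability}.
$$

Averaging over $\varepsilon_j$ in the Schur formula for $G'_{jj}$ gives $\langle|G'_{jj}|^\beta\rangle\le CB^{-\beta}$. By (B3), $\sum_jV_j|G'_{jj}|$ is $O(B^{(1-\beta)/\beta})=o(B)$ in probability. As $Y$ is tight, the ends of $J$ tend to $\pm\infty$ in probability.

**Step 3. Self-averaging.** Put $Z=\frac BN\sum_jM_j^\beta$. Changing one row and the corresponding column changes a resolvent by a matrix of rank at most $2$ and norm at most $2/\eta$. The absolute changes of its diagonal entries therefore sum to at most $4/\eta$. By $|a^\beta-b^\beta|\le|a-b|^\beta$ and Hölder's inequality, $Z$ changes by $O(BN^{-\beta})$.

By the Efron–Stein inequality [16], a function of $n$ independent arguments has variance at most $nd^2/2$ if changing any one argument changes it by at most $d$. Applied to the half-rows $(H_{jk})_{k\le j}$, this gives

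$$
\operatorname{Var}Z=O(B^2N^{-\kappa})\to0.
$$

The same rank bound, applied to setting $h=0$, shows together with exchangeability of the sites that

$$
\langle Z\rangle=B\langle(\operatorname{Im}G_{11})^\beta\rangle+o(1).
$$

**Step 4. The limiting equation.** By Step 1, $\langle Z\rangle$ is bounded. Take a subsequence along which it converges, and call the limit $\sigma^\beta$. For $u>0$, (B1) gives

$$
\big\langle e^{-u\sum_jM_jV_j}\,\big|\,G'\big\rangle=\prod_j\Big(1-\frac BN(uM_j)^\beta\omega_N(uM_j)\Big).
$$

Each subtracted term is $O(B/N)$. Choose $\frac12<b<\beta$. By Step 1, the sum of these terms differs from $u^\beta Z$ in mean absolute value by at most

$$
C_b\,u^\beta\sup_{0<a\le1/\eta}a^{\beta-b}\big(1-\omega_N(ua)\big)\to0.
$$

So the product tends to $e^{-(\sigma u)^\beta}$ in probability. By Step 2, $Y$ converges in law to $\eta+\sigma S$, where $S>0$ is the stable variable with $\langle e^{-uS}\rangle=e^{-u^\beta}$.

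Now (B2) and Step 3 give $\sigma^\beta=c_\beta\langle(\eta+\sigma S)^{1-\beta}\rangle$. Hence $\sigma>0$ and

$$
\sigma^\kappa=c_\beta\big\langle(\eta/\sigma+S)^{1-\beta}\big\rangle. \tag{B4}
$$

The left side increases with $\sigma$ and the right side decreases. The solution $\sigma(\eta)$ is thus unique, and depends on neither $\theta$ nor the subsequence. By (B2),

$$
B\langle\operatorname{Im}G_{11}\rangle\to\pi,\qquad B\langle|G_{11}|^2\rangle\to\pi\langle(\eta+\sigma S)^{-1}\rangle,
$$

and the left sides are bounded by $\pi$ and $\pi/\eta$ respectively.

**Step 5. Return to the time domain.** Plancherel's theorem gives

$$
\int_0^\infty e^{-2\eta t}P_N(t)\,dt=\frac1{2\pi}\int_{\mathbb R}\langle|G_{11}(E+i\eta)|^2\rangle\,dE.
$$

On $|E|<B/2$ we use bounded convergence in $\theta$. The remaining energies contribute $o(1)$. Indeed, $\eta|G_{11}|^2\le\operatorname{Im}G_{11}$, the integral of $\langle\operatorname{Im}G_{11}\rangle$ over $\mathbb R$ is $\pi$, and the band already carries $\pi-o(1)$ of it.

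Since $0\le P_N\le1$, weak-* compactness and uniqueness of Laplace transforms show that $P_N$ converges weak-* in $L^\infty(0,\infty)$. Its limit $P\ge0$ satisfies

$$
\Lambda(\eta):=\int_0^\infty e^{-2\eta t}P(t)\,dt=\frac12\Big\langle\frac1{\eta+\sigma(\eta)S}\Big\rangle. \tag{B5}
$$

**Step 6. Decay of $P$.** In terms of $x=\eta/\sigma$, equations (B4) and (B5) read $\eta=xf(x)$ and $\Lambda=\chi(x)$, where

$$
f(x)=\big[c_\beta\langle(x+S)^{1-\beta}\rangle\big]^{1/\kappa},\qquad
\chi(x)=\frac{\langle(x+S)^{-1}\rangle}{2f(x)}.
$$

Put $\nu=1/\beta-1$. Call a smooth function on $[0,\infty)$ *admissible* if, for some $C$, its Taylor coefficients at $0$ obey the Gevrey bound $|a_k|\le C^{k+1}(k!)^\nu$. The stable moments are

$$
\langle S^{-r}\rangle=\frac{\Gamma(1+r/\beta)}{\Gamma(1+r)},\qquad r>-\beta.
$$

By Stirling's formula, $\langle(x+S)^{1-\beta}\rangle$ and $\langle(x+S)^{-1}\rangle$ are admissible.

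Since $k_1!\cdots k_r!\le(k_1+\dots+k_r)!$, the $k$-th coefficient of a product of $r$ admissible functions with a common constant $C$ is at most $(2C)^{k+r}(k!)^\nu$ in modulus. By the binomial series, real powers of a positive admissible function are admissible. So $1/f$, $\chi$ and $\chi'$ are admissible.

The map $x\mapsto xf(x)$ has positive derivative on $[0,\infty)$, so $\Lambda$ is smooth up to $\eta=0$. The Lagrange inversion formula [17] gives its Taylor coefficients for $k\ge1$:

$$
[\eta^k]\Lambda=\frac1k\,[x^{k-1}]\,\chi'(x)f(x)^{-k}.
$$

The product bound with $r=k+1$ shows that $\Lambda$ is admissible. By monotone convergence,

$$
\int_0^\infty(2t)^kP(t)\,dt=|\Lambda^{(k)}(0^+)|\le C^{k+1}(k!)^{1/\beta}.
$$

Markov's inequality with $k=\lfloor(s/eC)^\beta\rfloor$ now gives $\int_s^\infty P(t)\,dt\le Ce^{-k}$. Since $\beta=(1+\kappa)/2$ and $\lambda/E_0$ is constant, Theorem 3 follows. ∎
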